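\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}

\title{Halpern Acceleration of the Inexact Proximal Point Method\\ with Nonvanishing Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhuang and Zhang proved that the Halpern accelerated proximal point method keeps its $\mathcal O(1/k^2)$ rate for the squared fixed-point residual when the resolvent errors are $\mathcal O(k^{-p})$ with $p>3$. We show that a multilevel Halpern scheme attains this rate under relative errors that do not even tend to zero. Given $\delta_0\ge\delta_1\ge\cdots$, let Rockafellar's relative criterion be imposed with tolerance $\delta_s$ at all odd multiples of $2^s$. The accelerated rate is attainable by a deterministic method if and only if $\sum_s\delta_s<\infty$. More generally, when $\delta_s\to0$, the optimal residual after $k$ iterations has order $k^{-1}\exp(\Theta(\sum_{s\le\log_2k}\delta_s))$. Consequently, if relative accuracy $\delta$ costs $\cC(\delta)$, the total cost has the same order as with exact resolvents of unit cost if and only if $\int_0^1\ln\cC(\delta)\,d\delta<\infty$. An application to the augmented Lagrangian method is included.

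\medskip\noindent\textbf{Key words}: proximal point method, Halpern acceleration, relative error, rate of convergence, lower bound.

\medskip\noindent\textbf{AMS subject classification}: 47H05, 90C25, 68Q25
\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\cH$. We are concerned with the inclusion
\begin{equation}\label{inc}
0\in T(z),
\end{equation}
which covers convex programs, saddle-point problems and variational inequalities. Fix $c>0$ and put $P=(I+cT)^{-1}$ and $Q=I-P$. Both maps are firmly nonexpansive, and the solutions of \eqref{inc} are the zeros of $Q$ \cite[Proposition 1]{RocA}. A proximal method evaluates $P$ at points $z^k$, usually obtaining only approximations $\bar z^k$. The two classical accuracy requirements are due to Rockafellar \cite{RocA}:
\[
\begin{array}{lll}
(A)\quad&\|\bar z^k-P(z^k)\|\le\varepsilon_k,&\sum_k\varepsilon_k<\infty;\\[4pt]
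(B)&\|\bar z^k-P(z^k)\|\le\delta_k\|\bar z^k-z^k\|,\quad&\sum_k\delta_k<\infty.
\end{array}
\]

With exact evaluations, Halpern's iteration \cite{Hal} gives $\|Q(z^k)\|=\mathcal O(1/k)$ \cite{Lie,Kim}, and this order is optimal \cite{PR}. Zhang, Zhuang and Zhang \cite{ZZZ} studied the inexact version
\begin{equation}\label{hippm}
z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}\bar z^k,
\end{equation}
which they call HiPPM. Their main estimate \cite[Theorem 3.1 and Corollary 3.1]{ZZZ} assumes (A) with $\varepsilon_k=(k+2)^{-1-\alpha}$. It yields the residual $\mathcal O(1/k)$ for $\alpha>2$ and $\mathcal O(k^{-\alpha/2})$ for $0<\alpha<2$.

Weaker sufficient conditions are known. Following Diakonikolas \cite{Dia}, Liang, Toh and Zhu \cite{LTZ} obtained the rate $\mathcal O(1/k)$ when $\sum_k(k+1)^2\varepsilon_k^2<\infty$, and Yang et al.\ \cite{YLHLT} extended this to relaxed and preconditioned schemes. Lee \cite[Theorem 2]{Lee} showed that errors add only $\mathcal O(\sum_{k<N}\varepsilon_k/(N-k+2))$ to the final residual of $N$ dual Halpern steps. For a fixed horizon, this permits absolute errors of nearly the size of the final residual. Relative errors may be much larger, because they scale with the intermediate residuals. The weakest condition of type (B) known to us is that of Alacaoglu, Kim and Wright \cite{AKW}, who allow relative errors of order $1/(\sqrt k\ln k)$.

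A constant relative tolerance is admissible in hybrid proximal methods \cite{SS} and in their anchored version \cite{JY}. These methods, however, need an exact element of the graph of $T$ or of an enlargement of $T$, which (A) and (B) do not supply.

In this paper the tolerances are not required to vanish. Let $\nu(k)$ be the exponent of the largest power of $2$ that divides $k$. Given $1\ge\delta_0\ge\delta_1\ge\dots\ge0$ and $\varepsilon\ge0$, we consider the criterion
\[
(R)\qquad\|\bar z^k-P(z^k)\|\le\delta_{\nu(k)}\Big(\|\bar z^k-z^k\|+\frac{\varepsilon}{k}\Big),\qquad k=1,2,\dots.
\]
The tolerances are thus $\delta_0,\delta_1,\delta_0,\delta_2,\delta_0,\delta_1,\delta_0,\delta_3,\dots$. Each $\delta_s$ is used once in (B), but on a fraction $2^{-s-1}$ of all iterations in (R). With $R={\rm dist}(z^0,T^{-1}(0))$, our results are the following.
\begin{itemize}
\item[1.] We construct a deterministic multilevel Halpern method that needs neither $R$ nor a horizon. Under (R) with $\sum_s\delta_s<\infty$, its output $\hat z^k$ after $k$ evaluations satisfies $\|Q(\hat z^k)\|=\mathcal O((R+\varepsilon)/k)$. This covers every $\alpha>0$ in the rule of \cite{ZZZ}, as well as the relative rule of \cite{AKW}. If only $\delta_s\to0$, the bound is multiplied by $\exp(C\sum_{s\le\log_2k}\delta_s)$ (Theorem \ref{upper}).
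\item[2.] Every deterministic method incurs such a factor, with a different absolute constant in the exponent (Theorem \ref{lower}). Hence $\sum_s\delta_s<\infty$ is necessary and sufficient for the accelerated rate.
\item[3.] We characterize the inner solvers whose inexactness costs only a constant factor overall (Theorem \ref{cost}), and we transfer the rate to the augmented Lagrangian method.
\end{itemize}
A change of method is unavoidable, since \eqref{hippm} can diverge under (R) (Remark \ref{diverge}). Our bound concerns the output $\hat z^k$, not every point at which $P$ is evaluated. The constants are large, and we make no claim of practical efficiency.

Several ingredients are borrowed. Summing monotonicity inequalities over time lags and passing to the frequency domain is the multiplier method of Zames and Falb \cite{ZF}; see \cite{ZBLG} for related analyses of monotone problems. The telescoping of accuracy levels comes from multilevel Monte Carlo \cite{Gil}, which is applied to stochastic resolvents in \cite{AKW}. We also use Maurey's sampling argument \cite{Pis} and the weights of fractional differences \cite{Lub}. The fact that an average of nearby graph points is close to the graph is familiar from the theory of enlargements \cite{BSS}.

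Section \ref{s2} describes the method and Section \ref{s3} proves its rate. Section \ref{s4} contains the lower bound and the result on total cost. Section \ref{s5} treats the augmented Lagrangian method, and Section \ref{s6} lists open questions.

\medskip\noindent\textbf{Notation.} The letter $C$ denotes positive absolute constants that may change from line to line, and $\av$ denotes an arithmetic mean. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$. We write $(Sy)_t=y_{t-1}$, $\Delta_h=I-S^h$ and $\Delta=\Delta_1$. A convolution operator is identified with its symbol, obtained by replacing $S$ with $e^{i\omega}$, $|\omega|\le\pi$. Parseval's identity is used in the complexification of $\cH$.

\section{Multilevel Halpern acceleration of the inexact PPM}\label{s2}

The main loop of the method runs at one fixed tolerance. It damps oscillations of period about $2^s$ with a strength $\eta_s$, which slows it down by the factor $1-\eta_s$. Occasional accurate evaluations remove most of the slowly varying part of the error. Slow oscillations then need little damping, and the total slowdown can stay bounded.

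The method involves two absolute constants, a number $\Gamma\ge1$ and an integer $\Lambda\ge2$. They are fixed in Proposition \ref{stage}. Until then, $C$ is independent of both.

\begin{assumption}\label{ass}
The set $T^{-1}(0)$ is nonempty, criterion (R) holds, and $s_0\ge1$ is an integer with $\delta_{s_0}+2^{-s_0/2}\le1/(8\Gamma)$.
\end{assumption}

Such an $s_0$ exists whenever $\delta_s\to0$. For $m\ge0$ put
\[
s_m=10^ms_0,\qquad\beta_m=2^{s_m},\qquad d_m=\delta_{s_m}+\beta_m^{-1/2},
\]
and let $B_0=1$ and $B_m=\beta_{m+1}=\beta_m^{10}$ for $m\ge1$. The sequence $\{d_m\}$ is decreasing. Since $\beta_m^{-1/2}\le\min\{d_m,4^{-m}\}$,
\begin{equation}\label{small}
\beta_m^{-1}\le4^{-m}d_m .
\end{equation}
Partition the nonnegative integers into the sets $\cS_m=\{s:B_m^2\le2^s<B_{m+1}^2\}$, and define
\[
\eta_s=\Gamma d_m\quad(s\in\cS_m),\qquad H_0=1,\qquad H_{s+1}=2(1-\eta_s)H_s .
\]
Since $\eta_s\le1/8$, we have
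\begin{equation}\label{H}
7/4\le H_{s+1}/H_s\le2,\qquad 2^{3s/4}\le H_s\le2^s .
\end{equation}

We begin with an auxiliary iteration. It converges slowly, but it amplifies errors by a bounded factor only.

\begin{lemma}\label{frac}
Let $F:\cH\to\cH$ be firmly nonexpansive with $F(\xi^*)=0$. For an integer $L\ge1$, define $\lambda_h$ by $\sum_{h\ge1}\lambda_h\zeta^h=1-(1-(1-1/L)\zeta)^{2/3}$. Given $\xi_0,w_0,\dots,w_{L-1}\in\cH$, let
\begin{equation}\label{mann}
\xi_t=\xi_0+\sum_{h=1}^t\lambda_h(\xi_{t-h}-w_{t-h}-\xi_0),\qquad 0<t<L .
\end{equation}
Then $\|\xi_t-\xi_0\|\le\sum_{j<t}\|w_j\|$ and, with sequence norms taken over $0\le t<L$,
\[
\|F(\xi)\|\le C\|\xi_0-\xi^*\|+3\|w-F(\xi)\| .
\]
\end{lemma}

\begin{proof}
The binomial series gives $0\le\lambda_h\le Ch^{-5/3}$ and $\sum_h\lambda_h=1-L^{-2/3}$. The first assertion follows by induction.

Assume $\xi^*=0$. For $0\le t<L$ put $a_t=(1-\sum_{h\le t}\lambda_h)\xi_0$ and $e_t=w_t-F(\xi_t)$, and let $a_t=e_t=0$ for other $t$. Since $\|a_t\|\le C(t+1)^{-2/3}\|\xi_0\|$ for $t\ge0$, we have $\|a\|\le C\|\xi_0\|$. With $\Pi=\sum_h\lambda_hS^h$ and $r=a-\Pi e$, the recursion reads
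\[
\xi=r+\Pi p,\qquad p_t=\xi_t-F(\xi_t).
\]
Use this formula for all $t\ge0$ and set $\xi_t=0$ for $t<0$. Because $\|p_t\|\le\|\xi_t\|$ and $\sum_h\lambda_h<1$, the truncations of $\xi$ are bounded in $\ell^2$. Thus $\xi,p\in\ell^2$.

Let $D=I-\Pi$, so that $F(\xi)=r-Dp$ and $D+D^*=\sum_h\lambda_h\Delta_h^*\Delta_h+2L^{-2/3}I$. The pairs $(p_t,F(\xi_t))$ form a monotone set containing $(0,0)$. Hence
\[
0\le\langle F(\xi),(D+D^*)p\rangle=\langle r,(D+D^*)p\rangle-\tfrac12\|(D+D^*)p\|^2 .
\]
The symbol of $D$ has argument in $[-\pi/3,\pi/3]$, so $|D|\le2\re D$. Therefore $\|Dp\|\le\|(D+D^*)p\|\le2\|r\|$, and $\|F(\xi)\|\le3\|r\|$.
\end{proof}

The method proceeds in stages $n=0,1,\dots$. Stage $0$ has input $z^0$, and each later stage receives the output of the preceding one. Fix $n$ and put $N=2^n$ and $\cT=\{0,\dots,\Lambda N-1\}$. Let $\ell$ be the least nonnegative integer with $2^{\ell-n}\ge\eta_\ell$. Put $\theta=2^{\ell-n}$ and define $M$ by $\ell\in\cS_M$. Then
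\begin{equation}\label{theta}
B_M^2\le2^\ell\le N,\qquad\theta\ge\Gamma d_M,\qquad\eta_s>\theta/2\quad(s<\ell),\qquad H_\ell/2\le\theta H_n\le H_\ell .
\end{equation}
The last relation holds because $\theta H_n/H_\ell=\prod_{s=\ell}^{n-1}(1-\eta_s)\ge1-(n-\ell)2^{\ell-n}\ge1/2$. Define
\[
\gamma_s=\eta_s2^{-s}H_s\quad(s<n),\qquad\gamma_n=2^{-n}H_n,\qquad\kappa_j=\sum_{s=0}^n\gamma_s(1-2^{-s})^j\quad(j\ge0),
\]
with $0^0=1$. By telescoping, $\sum_{r=s}^n\gamma_r=2^{-s}H_s$. In particular $\kappa_0=1$. Finally, let $\varphi(r)$ equal $1$ for $r\le0$, $\cos^2(\pi r/2)$ for $0\le r\le1$, and $0$ for $r\ge1$.

\medskip\noindent\textbf{Calls and windows.} A \emph{level-$m$ call} at $y$ submits $z^k=y$ at consecutive iterations until $\beta_m$ divides $k$. It returns the last value $v=y-\bar z^k$ and uses at most $\beta_m$ iterations. We have $k\ge N$ throughout stage $n$, because the preceding stage, if there is one, makes at least $\Lambda N/2$ calls. Hence
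\begin{equation}\label{call}
\|v-Q(y)\|\le d_m(\|v\|+\varepsilon/N).
\end{equation}
For $m\le M$, divide $\cT$ into consecutive \emph{level-$m$ windows} of length $B_m$. The \emph{children} of such a window are the level-$(m-1)$ windows it contains. The stage will produce points $x_t$, $t\in\cT$. It will also attach to each level-$m$ window $J$ a finite list of \emph{samples} $(y,v)$ obtained from level-$m$ calls. Averaging over this list, we set
\[
\begin{gathered}
x_J=x_{\min J},\qquad b_J=\av v,\qquad\sigma_J=\varepsilon/N+(\av\|v\|^2)^{1/2},\\
\varrho_J=(\av\|y-x_J\|^2)^{1/2},\qquad\tau_J=d_m\sigma_J+\beta_{m+1}^{-2}\varrho_J .
\end{gathered}
\]
To \emph{refine} a level-$(m-1)$ window $J$, run \eqref{mann} with $L=\beta_m^6$, $\xi_0=x_J$ and $w_t=v_t-b_J$, where $v_t$ comes from a level-$m$ call at $\xi_t$. The result is a pair $(\xi_t,v_t)$ with smallest $\|w_t\|$.

\medskip\noindent\textbf{Stage $n$ with input $z$.}
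\begin{itemize}
\item[(i)] Obtain $v^\circ$ from a level-$M$ call at $z$. For $t\in\cT$ put
\[
a_t=z^0+\varphi(t/N)(z-v^\circ-z^0),\qquad g_t=\varphi(t/N)v^\circ .
\]
For $1\le m\le M$ and $t\notin\cT$ put $\chi^m_t=0$.
\item[(ii)] For $t=0,\dots,\Lambda N-1$ compute
\begin{equation}\label{main}
\left\{\begin{array}{l}
y_t=a_t+g_t-\sum_{j=1}^t\kappa_jf_{t-j},\\[4pt]
b^0_t=\text{the result of a level-0 call at }y_t,\\[4pt]
f_t=b^0_t+\sum_{m=1}^M\chi^m_{t-B_m}-g_t,\qquad x_t=y_t-f_t-g_t .
\end{array}\right.
\end{equation}
The only sample of the window $\{t\}$ is $(y_t,b_t^0)$. Before increasing $t$, treat each window $V$ of level $m\ge1$ that ends at $t$, in increasing order of $m$. Choose children $J_1,\dots,J_{\beta_m^2}$ of $V$, with repetitions allowed, such that
\begin{equation}\label{maurey}
\begin{gathered}
\|\av_ib_{J_i}-\av_Jb_J\|^2\le3\beta_m^{-2}\av_J\|b_J\|^2,\\
\av_i\|b_{J_i}\|^2\le3\av_J\|b_J\|^2,\qquad\av_i\tau_{J_i}^2\le3\av_J\tau_J^2 ,
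\end{gathered}
\end{equation}
where $J$ runs over all children of $V$. Refine each $J_i$ and take the resulting pairs as the samples of $V$. Put $\chi^m_{t'}=b_V-\av_Jb_J$ for $t'\in V$.
\item[(iii)] Among the samples $(y,v)$ of all level-$M$ windows, find one that minimizes $\|v\|+\|y-z^0\|/H_n$. Output $z^+=y$.
\end{itemize}
We denote by $\hat z^k$ the output of the last stage completed within $k$ iterations, with $\hat z^k=z^0$ if there is none.

A choice satisfying \eqref{maurey} exists. Indeed, for independent uniformly distributed $J_i$, Markov's inequality shows that each condition fails with probability less than $1/3$. All quantities in \eqref{maurey} are known, so the choice can be made deterministically and without further calls.

To see the connection with Halpern's iteration, take $\kappa_j=(1-1/N)^j$, $a_t=z^0$ and $g_t=0$. Then \eqref{main} gives $y_{t+1}=\frac1Nz^0+(1-\frac1N)(y_t-f_t)$. The actual kernel mixes the anchoring weights $2^{-s}$, $s\le n$, and the sequences $a$ and $g$ provide a smooth warm start.

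The next lemma says that the mean value of a window can be reproduced by one more accurate sample nearby.

\begin{lemma}\label{refine}
Refining a level-$(m-1)$ window $J$ yields a pair $(y,v)$ with $\|v-b_J\|\le C\tau_J$ and $\|y-x_J\|\le C\beta_m^6\tau_J$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_m$ and $\tau=\tau_J$. Both $\sigma_J/\beta$ and $\varrho_J/\beta^2$ are at most $\tau$. Let $y'$ run over the sample points of $J$ and put $\bar u=\av Q(y')$. By \eqref{call}, $\|\bar u-b_J\|\le\tau$ and $\av\|Q(y')-\bar u\|^2\le\av\|Q(y')\|^2\le4\sigma_J^2$.

As $Q$ is maximal monotone, there is $\xi^*$ with $\xi^*+\beta^3Q(\xi^*)=x_J+\beta^3\bar u$. Put $u^*=Q(\xi^*)$ and $r=\|\bar u-u^*\|$. Then
\[
0\le\av\langle Q(y')-u^*,y'-\xi^*\rangle=\av\langle Q(y')-u^*,y'-x_J\rangle-\beta^3r^2\le(2\sigma_J+r)\varrho_J-\beta^3r^2 .
\]
Thus $r^2\le2\tau^2+r\tau$. It follows that $r\le2\tau$ and $\|\xi^*-x_J\|\le2\beta^3\tau$.

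Apply Lemma \ref{frac} to $F=Q-u^*$. By \eqref{call},
\[
\|w_t-F(\xi_t)\|\le d_m(\|w_t\|+\sigma_J)+\|u^*-b_J\|\le\tfrac18\|w_t\|+4\tau .
\]
Since $\sqrt L=\beta^3$, we obtain $\|w\|\le C\beta^3\tau+4\|w-F(\xi)\|\le C\beta^3\tau+\frac12\|w\|$. Hence $\min_t\|w_t\|\le C\tau$ and $\sum_t\|w_t\|\le C\beta^6\tau$.
\end{proof}

\section{The rate of convergence}\label{s3}

Assumption \ref{ass} is in force throughout this section. We first analyze a single stage, measuring progress by
\[
\Phi_n(z)=\|Q(z)\|+\|z-z^0\|/H_n .
\]
After a translation, we may assume that $0\in T(0)$ and $\|z^0\|=R$. Put
\[
\Sigma=\sqrt N\,\Phi_n(z)+\sqrt{\Lambda N}\,(R+\varepsilon)/H_n .
\]

For the analysis only, we extend the stage to all $t\in\mathbb Z$. For $t<0$ let
\[
\varphi_t=\varphi(-t/N-1),\qquad x_t=a_t=\varphi_t(z-v^\circ),\qquad g_t=\varphi_tv^\circ,\qquad f_t=0 .
\]
For $t\ge\Lambda N$ let $a_t=\varphi(t/N-\Lambda)z^0$ and $g_t=0$, and continue \eqref{main} with the exact value $Q(y_t)$ in place of $b_t^0$. With $K=\sum_{j\ge0}\kappa_jS^j$, we then have
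\begin{equation}\label{xK}
x=a-Kf\qquad\text{on }\mathbb Z .
\end{equation}
By \eqref{call}, $\|v^\circ\|+\varepsilon/N\le2\Sigma/\sqrt N$, and therefore $\|z-v^\circ\|\le CH_n\Sigma/\sqrt N$. Since $\varphi'$ is Lipschitz continuous and supported in $[0,1]$,
\begin{equation}\label{ag}
\|\Delta^ia\|\le CN^{-i}H_n\Sigma,\qquad\|\Delta^ig\|\le CN^{-i}\Sigma\qquad(i=0,1,2).
\end{equation}

Let $j(\omega)$ be the largest integer $j\le n$ with $|\omega|\le\pi2^{-j}$.

\begin{lemma}\label{symbol}
The symbol of $K$ satisfies
\[
\re K\ge\frac12+\sum_{s=0}^n\frac{\gamma_s2^s}{2(1+4^s\omega^2)},\qquad|(1-e^{i\omega})K|\le2,\qquad|K|\le CH_{j(\omega)} .
\]
Moreover, $f$ and $x$ belong to $\ell^2$.
\end{lemma}

\begin{proof}
We have $K=\sum_s\gamma_s/(1-\rho_se^{i\omega})$ with $\rho_s=1-2^{-s}$. The first two bounds follow from
\[
\re\frac1{1-\rho_se^{i\omega}}=\frac12+\frac{1-\rho_s^2}{2|1-\rho_se^{i\omega}|^2},\qquad
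\max\Big\{2^{-s},\frac{|1-e^{i\omega}|}2\Big\}\le|1-\rho_se^{i\omega}|\le(4^{-s}+\omega^2)^{1/2}.
\]
Let $j=j(\omega)$. The terms of $K$ with $s\le j$ contribute at most $\sum_{s\le j}H_s\le CH_j$. If $j<n$, then $|1-e^{i\omega}|\ge2^{-j}$, so the other terms contribute at most $2^{j+1}\sum_{s>j}\gamma_s\le2H_j$.

For $t\ge(\Lambda+1)N$ we have $f_t=Q(y_t)$ and $-(Kf)_t=x_t=P(y_t)$. Since $0\in T(0)$, this gives $\langle f_t,(Kf)_t\rangle\le0$. The sums $\sum_{t\le t'}\langle f_t,(Kf)_t\rangle$ are therefore bounded above. As $K$ is causal and $\re K\ge1/2$, they dominate $\frac12\sum_{t\le t'}\|f_t\|^2$. Thus $f\in\ell^2$, and $x\in\ell^2$ by \eqref{xK}.
\end{proof}

The samples of level $m$ will be compared at the time lags $2^s$, $s\in\cS_m$. Accordingly, for $0\le m\le M$ we define
\[
\cL_m=\sum_{s\in\cS_m,\ s\le\ell}\frac1{H_s}\Delta_{2^s}^*\Delta_{2^s}+\mathbf 1_{\{m=M\}}\frac{\theta}{H_n}I,\qquad
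\Omega_m=\{\omega:\min\{j(\omega),\ell\}\in\cS_m\}.
\]

\begin{lemma}\label{mult}
For $0\le m\le M$ the following estimates hold:
\begin{itemize}
\item[\rm(a)] $\|\cL_m\|\le CB_m^{-3/2}$ and $\|\cL_mK\|\le C$;
\item[\rm(b)] $\|\cL_ma\|+\|\cL_mK^*g\|\le C\theta\Sigma$;
\item[\rm(c)] $\cL_m\re K\ge0$ everywhere, and $\cL_m\re K\ge C^{-1}\max\{\theta,\Gamma d_m\}$ on $\Omega_m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from \eqref{H} and \eqref{theta}. With $j=j(\omega)$ we have $|1-e^{i2^s\omega}|\le C\min\{1,2^{s-j}\}$. Lemma \ref{symbol} and \eqref{H} then give
\begin{equation}\label{KD}
|K|\,|1-e^{i2^s\omega}|\le CH_s,\qquad|K|\,|1-e^{i2^s\omega}|^2\le CH_s(4/7)^{|s-j|}.
\end{equation}
Summing the second estimate and using $|K|\le CH_n$ proves the second bound.

(b) By \eqref{ag}, \eqref{H} and \eqref{theta},
\[
\|\cL_ma\|\le\sum_{s\le\ell}\frac{4^s}{H_s}\|\Delta^2a\|+\frac\theta{H_n}\|a\|\le C\frac{\theta^2H_n}{H_\ell}\Sigma+C\theta\Sigma\le C\theta\Sigma .
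\]
The first estimate in \eqref{KD} gives $\|\cL_mK^*g\|\le C\sum_{s\le\ell}2^s\|\Delta g\|+C\theta\|g\|\le C\theta\Sigma$.

(c) Both factors are nonnegative. Let $\omega\in\Omega_m$. If $j<\ell$, then $\pi/2<2^j|\omega|\le\pi$. Hence $\cL_m\ge2/H_j$ and $\re K\ge C^{-1}\eta_jH_j$, where $\eta_j=\Gamma d_m>\theta/2$. If $j\ge\ell$, then $m=M$ and $2^\ell|\omega|\le\pi$. In this case \eqref{theta} gives
\[
\cL_M\ge\frac{4^\ell\omega^2}{CH_\ell}+\frac\theta{H_n}\ge\frac{\theta(1+N^2\omega^2)}{CH_n},\qquad\text{while}\qquad\re K\ge\frac{H_n}{2(1+N^2\omega^2)} .
\]
Since $\theta\ge\Gamma d_M$, the claim follows.
\end{proof}

Let $U_m$ be the norm of the part of $f$ with frequencies in $\Omega_m\cup\dots\cup\Omega_M=\{|\omega|\le\pi B_m^{-2}\}$. Put
\[
X=2^M\Sigma+\max_{0\le m\le M}2^mU_m,\qquad X_m=2^{-m}X .
\]
Our aim is to prove $X_M\le C\Sigma$. By definition, $\Sigma\le X_m$ for $m\le M$, and $\|f\|=U_0\le X$. From \eqref{xK}, \eqref{ag} and Lemma \ref{symbol} we get $\|\Delta x\|\le CX$. For each $m\le M$ there is a decomposition
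\begin{equation}\label{split}
f=f'+\Delta f'',\qquad\|f'\|\le2X_m,\qquad\|f''\|\le\beta_m^2X,\qquad f''=0\ \text{ if }m=0 .
\end{equation}
For $m\ge1$, take as $f'$ the part of $f$ with $|\omega|\le\pi B_{m-1}^{-2}$. At the other frequencies, $|1-e^{i\omega}|\ge B_{m-1}^{-2}\ge\beta_m^{-2}$.

Let $b^m,\sigma^m,\varrho^m,\tau^m$ be the sequences that equal $b_J,\sigma_J,\varrho_J,\tau_J$ on each level-$m$ window $J$ and vanish outside $\cT$. We shall also use that, for $t,t'$ in a level-$m$ window $V$,
\begin{equation}\label{osc}
\|x_t-x_{t'}\|^2\le B_m\sum_{i\in V}\|(\Delta x)_i\|^2 .
\end{equation}

\begin{lemma}\label{sizes}
If $\Gamma$ exceeds a suitable absolute constant, then
\[
\|b^m\|\le\|\sigma^m\|\le CX_m,\quad\|\varrho^m\|\le CB_mX\quad(0\le m\le M),\qquad\|\chi^m\|\le Cd_{m-1}X_m\quad(1\le m\le M).
\]
\end{lemma}

\begin{proof}
Let $m\ge1$. On each level-$m$ window, combine Lemma \ref{refine} with \eqref{maurey}, \eqref{osc} and the bound $\|b_J\|/\beta_m\le\tau_J$ for its children. Squaring and summing over the windows gives
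\begin{equation}\label{rec}
\begin{gathered}
\|\chi^m\|\le C\|\tau^{m-1}\|,\qquad\|\sigma^m\|\le\Sigma+C\|b^{m-1}\|+C\|\tau^{m-1}\|,\\
\|\varrho^m\|\le C\beta_m^6\|\tau^{m-1}\|+B_m\|\Delta x\| .
\end{gathered}
\end{equation}
At level $0$ we have $\|\sigma^0\|\le\Sigma+\|b^0\|$ and $\|\varrho^0\|\le\|f+g\|\le CX$. Put
\[
Y=\max_{0\le m\le M}2^m\|\tau^m\|/d_m,\qquad Z=X+d_0Y .
\]
Then $\|\tau^l\|\le2^{-l}Z$ and $\|\chi^l\|\le C2^{-l}Z$.

Let $A_m$ be the orthogonal projection onto the sequences that are constant on level-$m$ windows and vanish outside $\cT$. From $b^m=A_mb^{m-1}+\chi^m$ and \eqref{main} we obtain
\begin{equation}\label{tele}
b^m=A_m\Big(b^0+\sum_{l\le m}\chi^l\Big)=A_m\Big(f+g+\sum_{l\le m}\Delta_{B_l}\chi^l-\sum_{l>m}S^{B_l}\chi^l\Big),
\end{equation}
where $l$ ranges in $\{1,\dots,M\}$. Telescoping in each window shows that $\|A_m\Delta\|\le2B_m^{-1/2}$. Hence $\|A_m\Delta_h\|\le2h\beta_m^{-5}$ for $m\ge1$.

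By \eqref{split} and \eqref{small}, it follows that $\|A_m(f+g)\|\le CX_m$. Since $B_l\le\beta_m$ for $l<m$, the terms of \eqref{tele} with $l<m$ contribute at most $C\beta_m^{-4}Z$. Those with $l\ge m$ contribute at most $C2^{-m}Z$. Therefore $\|b^m\|\le C2^{-m}Z$ for all $m\ge0$.

Now \eqref{rec} and the level-$0$ bounds give $\|\sigma^m\|\le C2^{-m}Z$ and $\|\varrho^m\|\le CB_mZ$. Since $B_m\beta_{m+1}^{-2}\le\beta_m^{-1}$, the definition of $\tau_J$ and \eqref{small} yield $\|\tau^m\|\le Cd_m2^{-m}Z$. This means $Y\le C(X+d_0Y)$. As $d_0\le1/(8\Gamma)$, for large $\Gamma$ we conclude that $Y\le CX$ and $Z\le CX$. All the assertions follow.
\end{proof}

The next estimate is the central step. Although the main loop works at accuracy $d_0$, only $d_m$ appears in it.

\begin{proposition}\label{band}
With $\Gamma$ as in Lemma \ref{sizes}, for $0\le m\le M$,
\[
\langle f,\cL_mKf\rangle\le Cd_mX_m^2+C\theta\Sigma X_m .
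\]
\end{proposition}

\begin{proof}
\emph{Step 1: monotonicity.} For $t\in\cT$, let $\mathbf y_t$ be a sample point drawn uniformly from the level-$m$ window containing $t$. For $t\ge\Lambda N$ let $\mathbf y_t=y_t$. Define
\[
(\mathbf p_t,\mathbf u_t)=(P(\mathbf y_t),Q(\mathbf y_t))\quad(t\ge0),\qquad(\mathbf p_t,\mathbf u_t)=\varphi_t\,(P(z),Q(z))\quad(t<0).
\]
For $t\ge-N$ these pairs lie in the graph of $cT$, and so does $(0,0)$. Hence, for $1\le h\le N$, the numbers $\langle\mathbf u_t-\mathbf u_{t-h},\mathbf p_t-\mathbf p_{t-h}\rangle$ and $\langle\mathbf u_t,\mathbf p_t\rangle$ are nonnegative when $t\ge0$. When $t<0$ they are nonnegative multiples of $\langle Q(z),P(z)\rangle\ge0$. Thus $\langle\mathbf u,\cL_m\mathbf p\rangle\ge0$. Writing $u=\E\mathbf u$ and $\|\cdot\|_\E=(\E\|\cdot\|^2)^{1/2}$, we get
\begin{equation}\label{mono}
0\le\langle u,\cL_mx\rangle+\|\cL_m\|\,\|\mathbf u\|_\E\,\|\mathbf p-x\|_\E .
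\end{equation}

Put $\chi=\sum_lS^{B_l}\chi^l$, so that $\|\chi\|\le Cd_0X$. We estimate $\mathbf u$ and $\mathbf p-x$ on three ranges of $t$.
\begin{itemize}
\item On $t<0$, the norm of $\mathbf u$ is at most $C\Sigma$. The sequence $\mathbf p_t-x_t=\varphi_t(v^\circ-Q(z))$ has norm at most $Cd_M\Sigma$.
\item On $t\ge\Lambda N$, we have $\mathbf u=f-\chi$ and $\mathbf p-x=\chi$.
\item On $\cT$, we have $\|\mathbf u\|_\E\le2\|\sigma^m\|$ and $\mathbf p-x=\mathbf y-x-\mathbf u$. By \eqref{osc},
\begin{equation}\label{yx}
\|(\mathbf y-x)\mathbf 1_\cT\|_\E\le\|\varrho^m\|+B_m\|\Delta x\|\le CB_mX .
\end{equation}
If $m=0$, then also $\mathbf p-x=(b^0-\mathbf u)+\chi$ on $\cT$, and this has norm at most $Cd_0X$.
\end{itemize}
Thus $\|\mathbf u\|_\E\le CX$, and the last term of \eqref{mono} is at most $Cd_0X^2$ if $m=0$ and at most $CB_m^{-1/2}X^2$ if $m\ge1$. By \eqref{small},
\begin{equation}\label{absorb}
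B_m^{-1/2}X^2\le d_mX_m^2\qquad(m\ge1).
\end{equation}
In both cases, therefore, $\langle u,\cL_mx\rangle\ge-Cd_mX_m^2$.

\emph{Step 2: replacing $u$ by $f+g$.} Let $e$ equal $u-b^m$ on $\cT$, $u-g$ on $t<0$, and $0$ on $t\ge\Lambda N$. By \eqref{call}, $\|e\|\le d_m\|\sigma^m\|+Cd_M\Sigma\le Cd_mX_m$. With $w=b^0+\sum_{l\le m}\chi^l$, relations \eqref{main} and \eqref{tele} give, on all of $\mathbb Z$,
\[
u-f-g=\Big[e-\sum_{l>m}S^{B_l}\chi^l\Big]+\Big[(A_m-I)w+\sum_{l\le m}\Delta_{B_l}\chi^l\Big].
\]
The first bracket has norm at most $Cd_mX_m$ by Lemma \ref{sizes}. By \eqref{split} and Lemmas \ref{symbol} and \ref{mult},
\[
\|\cL_mx\|\le\|\cL_ma\|+\|\cL_mK\|\,\|f'\|+2\|\cL_m\|\,\|f''\|\le CX_m .
\]
So the inner product of the first bracket with $\cL_mx$ is at most $Cd_mX_m^2$.

The second bracket vanishes if $m=0$. For $m\ge1$, the sequence $(A_m-I)w$ is supported in $\cT$ and sums to zero on every level-$m$ window. Its sequence of partial sums therefore has norm at most $B_m\|w\|$. Also $\Delta_{B_l}=\Delta(I+S+\dots+S^{B_l-1})$. Hence the bracket equals $\Delta G$ with $\|G\|\le CB_mX$, and
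\[
\langle\Delta G,\cL_mx\rangle\le\|G\|\,\|\cL_m\|\,\|\Delta x\|\le CB_m^{-1/2}X^2 .
\]
Together with \eqref{absorb} and Step 1, this proves $\langle f+g,\cL_mx\rangle\ge-Cd_mX_m^2$.

\emph{Step 3: inserting the recursion.} Put $r=\cL_m(a-K^*g)$. Substituting \eqref{xK} into the last inequality gives
\[
\langle f,\cL_mKf\rangle\le Cd_mX_m^2+\langle g,\cL_ma\rangle+\langle f',r\rangle+\langle f'',\Delta^*r\rangle .
\]
The two middle terms are at most $C\theta\Sigma X_m$ by Lemma \ref{mult}(b). The last term vanishes if $m=0$. If $m\ge1$, then $\|\Delta^*r\|\le\|\cL_m\|(\|\Delta a\|+2\|g\|)\le CB_m^{-3/2}X$ and $\|f''\|\le B_mX$, so \eqref{absorb} applies again.
\end{proof}

\begin{proposition}\label{stage}
The absolute constants $\Gamma$ and $\Lambda$ can be chosen so that every stage satisfies
\[
\Phi_n(z^+)\le\tfrac14\Phi_n(z)+C(R+\varepsilon)/H_n .
\]
\end{proposition}

\begin{proof}
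By Proposition \ref{band} and Lemma \ref{mult}(c), the part of $f$ with frequencies in $\Omega_l$ has squared norm at most $C\Gamma^{-1}X_l^2+C\Sigma X_l$. Summing over $l\ge m$ gives
\[
4^mU_m^2\le C\Gamma^{-1}X^2+C2^M\Sigma X .
\]
Since $2^M\Sigma\le X$, it follows that $X^2\le C\Gamma^{-1}X^2+C2^M\Sigma X$. Fix $\Gamma$ so large that Lemma \ref{sizes} applies and $C\Gamma^{-1}\le1/2$. As $X$ is finite, we obtain $X_M\le C\Sigma$.

We now estimate the quantity minimized in step (iii). Take $m=M$ and write, on $\cT$,
\[
\mathbf y-z^0=(\mathbf y-x)-Kf+(a-z^0).
\]
By \eqref{split} and Lemma \ref{symbol}, $\|Kf\|\le CH_nX_M+2B_MX$. Since $H_n\ge B_M^{3/2}$ and $B_M^{1/2}\ge2^M$, we have $B_MX\le H_nX_M$. Thus \eqref{yx} and \eqref{ag} give $\|(\mathbf y-z^0)\mathbf 1_\cT\|_\E\le CH_n\Sigma$. Also $\|\sigma^M\|\le C\Sigma$.

A minimum does not exceed a root mean square, so the selected sample satisfies $\|v\|+\|z^+-z^0\|/H_n\le C\Sigma/\sqrt{\Lambda N}$. By \eqref{call}, $\|Q(z^+)\|\le2\|v\|+\varepsilon/N$. Therefore
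\[
\Phi_n(z^+)\le C\Lambda^{-1/2}\Phi_n(z)+C(R+\varepsilon)/H_n .
\]
It remains to fix $\Lambda$ with $C\Lambda^{-1/2}\le1/4$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for every $k\ge1$ we have $\|\hat z^k-z^0\|\le C(R+\varepsilon)$ and
\begin{equation}\label{rate}
\|\hat z^k-P(\hat z^k)\|\le C\,2^{s_0}\,\frac{R+\varepsilon}{k}\,\exp\Big(C\sum_{0\le s\le\log_2k}\delta_s\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $z_{(n)}$ be the input of stage $n$ and put $E_n=H_n\Phi_n(z_{(n)})$. Then $E_0=\|Q(z^0)\|\le R$. By \eqref{H} and Proposition \ref{stage},
\[
E_{n+1}\le2H_n\Phi_n(z_{(n+1)})\le\tfrac12E_n+C(R+\varepsilon).
\]
Hence $H_n\|Q(z_{(n)})\|+\|z_{(n)}-z^0\|\le C(R+\varepsilon)$ for all $n$.

Next we count iterations. In stage $n$, step (i) uses at most $\beta_M\le\beta_0N$ of them, and the level-$0$ calls in step (ii) use at most $\beta_0\Lambda N$. For $m\ge1$, the refinements at level $m$ use at most
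\[
\frac{\Lambda N}{B_m}\cdot\beta_m^2\cdot\beta_m^6\cdot\beta_m=\frac{\Lambda N}{\beta_m}.
\]
So if exactly $n$ stages are complete after $k$ iterations, then $\hat z^k=z_{(n)}$ and $2^n\le k\le C2^{s_0}2^n$.

Finally, $2^n/H_n\le\exp(2\sum_{s<n}\eta_s)$. If $s\in\cS_m$, then $s<200s_m$, and so $\delta_{s_m}\le\delta_{\lfloor s/200\rfloor}$. Consequently
\[
\sum_{s<n}\eta_s\le200\Gamma\sum_{s<n}\delta_s+200\Gamma\sum_{m\ge0}s_m2^{-s_m/2}\le C\sum_{s<n}\delta_s+C .
\]
These estimates give \eqref{rate}.
\end{proof}

\begin{corollary}\label{summable}
Let $T^{-1}(0)\ne\emptyset$. Under (R) with $\sum_s\delta_s<\infty$, we have $\|\hat z^k-P(\hat z^k)\|^2=\mathcal O(1/k^2)$. In particular, for every $\alpha>0$ this rate is attained if
\[
\|\bar z^k-P(z^k)\|\le k^{-\alpha}\|\bar z^k-z^k\|+k^{-1-\alpha}.
\]
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{rate}. For the second, take $\delta_s=2^{-\alpha s}$ and $\varepsilon=1$, and use $2^{\nu(k)}\le k$.
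\end{proof}

\begin{remark}\label{diverge}
The iteration \eqref{hippm} can diverge under (R) whenever $\delta_0>0$. Identify $\mathbb R^2$ with $\mathbb C$ and let $cT(z)=i\vartheta z$, so that $Q(z)=qz$ with $q=i\vartheta/(1+i\vartheta)$. Put $p_0=1-q$ and $p_1=1-q/(1-i\delta_0)$. Answer $\bar z^k=p_0z^k$ for even $k$, which is exact, and $\bar z^k=p_1z^k$ for odd $k$, which has relative error $\delta_0$. For small $\vartheta>0$,
\[
|p_0p_1|=1+\vartheta\delta_0/(1+\delta_0^2)+\mathcal O(\vartheta^2)>1 .
\]
The points $\xi_k=(k+1)z^k$ satisfy $\xi_{2j+2}-\xi_{2j}=(p_0p_1)^jp_1(1+p_0)z^0$. Hence the residuals are unbounded if $z^0\ne0$.
\end{remark}

\section{Lower bound and total cost}\label{s4}

In this section $\cH$ is infinite dimensional. For the lower bound we allow a method to choose its tolerances. A \emph{method with budget $W$} selects points $z^k$ and integers $s(k)\ge0$ as deterministic functions of the earlier answers, subject to $\sum_k2^{s(k)/2}\le W$. It receives answers with
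\[
\|\bar z^k-P(z^k)\|\le\delta_{s(k)}\|\bar z^k-z^k\|
\]
and finally outputs a point $\hat z$. The proof below uses the resisting oracle technique of \cite{NY}, as does the lower bound for exact evaluations in \cite{PR}.

\begin{theorem}\label{lower}
Let $1\ge\delta_0\ge\delta_1\ge\dots\ge0$, $R>0$ and $W\ge1$. For every method with budget $W$, there are a maximal monotone operator $T$ with a zero at distance $R$ from $z^0$, and admissible answers, such that
\[
\|\hat z-P(\hat z)\|\ge\frac{R}{CW}\exp\Big(\frac1C\sum_{0\le s\le\log_2W}\delta_s\Big).
\]
\end{theorem}

\begin{proof}
We may assume $z^0=0$. Put $n=\lceil\log_2W\rceil+1$, $N=2^n$ and $\rho=1-1/N$, so that $W\le N\le4W$ and $\rho^N\ge1/4$. For $|\zeta|\ge1$ and $0\le j\le n$ define
\[
w=1-\rho\zeta,\qquad h=1+(1-\rho/\zeta)^{1/2},\qquad\psi_j=2^{-j}\sum_{l=0}^{2^j-1}\zeta^{-l},\qquad G_j=1+\frac{\delta_{2j}}{36}\psi_j .
\]
On the circle $\zeta=e^{i\omega}$ let
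\[
q=\mu wh\prod_j|G_j|^2,\qquad q_s=\mu wh\prod_{2j<s}|G_j|^2\prod_{2j\ge s}G_j^2,
\]
where $\mu>0$ is an absolute constant chosen in Step 1.

\emph{Step 1: properties of the symbols.} We have $|\psi_j|\le\min\{1,\pi/(2^j|\omega|)\}$ and $|\im\psi_j|\le2^j|\omega|$. Hence $\sum_j|\im\psi_j|\le2+2\pi<9$. Since $|\arg G_j|\le\delta_{2j}|\im\psi_j|/18$, it follows that $|\arg(q_s/q)|\le\delta_s$. Thus
\begin{equation}\label{phase}
|q_s|=|q|,\qquad|q_s-q|\le\delta_s|q_s| .
\end{equation}
From $|w|\le1/N+|\omega|$ we get $\sum_j|\psi_j|\le C+\log_2(2/|w|)$. Therefore
\[
\prod_j|G_j|^2\le\exp\Big(\frac1{18}\sum_j|\psi_j|\Big)\le C|w|^{-1/2}.
\]
On the circle, $wh=w+|w|w^{1/2}$ and $\re w>0$. So $\re(wh)\ge|w|^{3/2}/\sqrt2$ and $|wh|\le3|w|$. For a sufficiently small absolute constant $\mu$, these bounds give $\re q\ge|q|^2$.

\emph{Step 2: the operator.} Given an orthonormal family $(\mathbf e_l)_{l\in\mathbb Z}$ in $\cH$, associate with $z\in\cH$ the series $z(\zeta)=\sum_l\langle z,\mathbf e_l\rangle\zeta^l$. The functions $q$ and $q_s$ have real Fourier coefficients. Let $[q]$ and $[q_s]$ act by multiplication on the closed span of the family, and as zero on its orthogonal complement. Put
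\[
z^*=R\sqrt{1-\rho^2}\sum_{l\ge0}\rho^l\mathbf e_l,\qquad Q(z)=[q](z-z^*).
\]
Then $\|z^*\|=R$ and $w(\zeta)z^*(\zeta)=R\sqrt{1-\rho^2}$ on the circle. By Step 1, $Q$ is firmly nonexpansive. Every firmly nonexpansive map on $\cH$ is the resolvent of a maximal monotone operator \cite{Min}. Hence $I-Q=(I+cT)^{-1}$ for a maximal monotone $T$, and $0\in T(z^*)$. We answer the request $(z,s)$ with $\bar z=z-[q_s](z-z^*)$, which is admissible by \eqref{phase}.

\emph{Step 3: choice of the family.} Say that a series has degree at most $D$ if it contains no power $\zeta^l$ with $l>D$. The series $h$ and $G_j$ have degree at most $0$, and $|G_j|^2$ has degree less than $2^j$. Put $D_s=1+\sum_{2j<s}2^j\le3\cdot2^{s/2}$. If $z(\zeta)$ has degree at most $D$, where $D\ge0$, then
\[
q_s\,(z-z^*)=(q_s/w)\big(wz-R\sqrt{1-\rho^2}\big)
\]
has degree at most $D+D_s$.

Fix the vectors $\mathbf e_l$, $l\le0$, in advance, leaving an infinite dimensional orthogonal complement. When $(z^k,s(k))$ is submitted, choose the next $D_{s(k)}$ vectors orthogonal to all earlier ones and to $z^1,\dots,z^k$. All later vectors will also be orthogonal to $z^k$. By the degree bound, the answer is therefore determined by the vectors chosen so far. When the method stops, choose the remaining vectors orthogonal to all $z^k$ and to $\hat z$. Then $\hat z(\zeta)$ has degree at most $3W\le3N$.

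\emph{Step 4: the residual.} By \eqref{phase} with $s=0$, $\|Q(\hat z)\|$ equals the $\ell^2$ norm of the coefficients of
\[
F=\mu h\prod_jG_j^2\cdot\big(w\hat z-R\sqrt{1-\rho^2}\big).
\]
This series has degree at most $3N+1$, and all its factors converge absolutely for $|\zeta|>1$. At $\zeta=1/\rho$ we have $w=0$, $h\ge1$ and $\psi_j\ge\rho^N\ge1/4$. The Cauchy--Schwarz inequality yields
\[
\mu R\sqrt{1-\rho^2}\prod_{j=0}^n\Big(1+\frac{\delta_{2j}}{144}\Big)^2\le|F(1/\rho)|\le\frac{\rho^{-3N-1}}{\sqrt{1-\rho^2}}\|Q(\hat z)\| .
\]
The claim follows from $\rho^{3N+1}\ge4^{-4}$, $1-\rho^2\ge1/(4W)$ and $\sum_{j\le n}\delta_{2j}\ge\frac12\sum_{s\le n}\delta_s$.
\end{proof}

\begin{corollary}\label{iff}
Fix $\{\delta_s\}$ and $\varepsilon$. There exist a deterministic method and a constant $C'$ such that $\|\hat z^k-P(\hat z^k)\|\le C'(R+\varepsilon)/k$ for all $k$, all solvable problems \eqref{inc} and all answers satisfying (R), if and only if $\sum_s\delta_s<\infty$.
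\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{upper}. For necessity, note that
\begin{equation}\label{budget}
\sum_{j\le k}2^{\nu(j)/2}\le\sum_{s\ge0}\frac k{2^s}\,2^{s/2}\le4k .
\end{equation}
So Theorem \ref{lower} applies to the first $k$ iterations with $W=4k$. Let $k\to\infty$.
\end{proof}

The same argument shows that \eqref{rate} is sharp apart from the constant factor and the constant in the exponent.

\begin{remark}
Returning to coarse tolerances is essential. Suppose that the relative tolerance at iteration $k$ is $\tilde\delta_k$, where $\{\tilde\delta_k\}$ is nonincreasing. Theorem \ref{lower}, with $\delta_s\equiv\tilde\delta_k$ and $W=k$, shows that the rate $\mathcal O(R/k)$ then requires $\tilde\delta_k=\mathcal O(1/\ln k)$.
\end{remark}

We next charge for accuracy, as in the tunable oracle model of \cite{VG}. Let $\cC:(0,1]\to[1,\infty)$ be nonincreasing. At cost $\cC(\delta)$, a method obtains for any $z$ a point $\bar z$ with $\|\bar z-P(z)\|\le\delta\|\bar z-z\|$, and no further information. Only these evaluations are charged.

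\begin{theorem}\label{cost}
The following statements are equivalent:
\begin{itemize}
\item[\rm(1)] There is a constant $C'$ such that, for every $W\ge1$, some deterministic method of total cost at most $W$ guarantees $\|\hat z-P(\hat z)\|\le C'R/W$ on all solvable problems.
\item[\rm(2)] $\displaystyle\int_0^1\ln\cC(\delta)\,d\delta<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta_s$ be the length of the set $\{\delta:\cC(\delta)>2^{s/2}\}$, which is empty or an interval with left endpoint $0$. Then $\sum_s\delta_s=\int_0^1\lceil2\log_2\cC(\delta)\rceil\,d\delta$. So (2) is equivalent to $\sum_s\delta_s<\infty$.

If (2) holds, run the method of Section \ref{s2} with $\varepsilon=0$ and the summable tolerances $\delta_s'=\min\{1,\delta_s+2^{-s}\}$. We have $\cC(\delta'_s)\le\cC(1)2^{s/2}$. By \eqref{budget}, $k$ iterations cost at most $4\cC(1)k$, and Theorem \ref{upper} gives (1). For $W<4\cC(1)$ it suffices to output $z^0$.

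Conversely, assign to a request of accuracy $\delta$ the least $s\ge0$ with $\cC(\delta)\le2^{s/2}$. Then $\delta_s\le\delta$ and $2^{s/2}\le\sqrt2\,\cC(\delta)$. A method of cost $W$ is therefore subject to Theorem \ref{lower} with budget $\sqrt2\,W$. Letting $W\to\infty$ shows that (1) implies $\sum_s\delta_s<\infty$.
\end{proof}

\begin{remark}
An inner solver started at $z$ reaches accuracy $\delta$ once it has reduced the distance to $P(z)$ by the factor $\delta/2$. If it converges linearly, $\cC(\delta)$ has order $1+\ln(1/\delta)$. To reach the residual $R/k$, the schedule of \cite{AKW} then has total cost of order $k\ln k$. For $\cC(\delta)=\delta^{-p}$ its cost has order $k^{1+p/2}\ln^pk$. Theorem \ref{cost} gives $\mathcal O(k)$ in both cases. For $\cC(\delta)=\exp(\delta^{-p})$, the cost $\mathcal O(k)$ is attainable exactly when $p<1$.
\end{remark}

\section{Accelerated inexact augmented Lagrangian method}\label{s5}

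Consider the minimization of $F_0$ over a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$ subject to $F_i(x)\le0$, $i=1,\dots,m$, where all $F_i:\mathbb R^n\to\mathbb R$ are convex. Write $F=(F_1,\dots,F_m)$. Let $g$ be the dual function, extended by $-\infty$ outside $\mathbb R^m_+$, and assume that it attains a finite maximum $g^*$. Take $T=\partial(-g)$, and for $y\in\mathbb R^m$ put
\[
Y(x,y)=\Pi_{\mathbb R^m_+}[y+cF(x)],\qquad L(x,y)=F_0(x)+\frac1{2c}\big(\|Y(x,y)\|^2-\|y\|^2\big).
\]
Rockafellar \cite[Section 4 and Proposition 6]{RocB} showed that, for $x\in\mathcal X$,
\begin{equation}\label{alm}
\inf_{\mathcal X}L(\cdot,y)=\max_u\Big\{g(u)-\frac{\|u-y\|^2}{2c}\Big\},\qquad\frac{\|Y(x,y)-P(y)\|^2}{2c}\le L(x,y)-\inf_{\mathcal X}L(\cdot,y).
\end{equation}
We run the method of Section \ref{s2}. When it submits $y^k$, we return $\bar y^k=Y(x^k,y^k)$, where $x^k\in\mathcal X$ satisfies
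\begin{equation}\label{almrule}
L(x^k,y^k)-\inf_{\mathcal X}L(\cdot,y^k)\le\frac{\delta_{\nu(k)}^2}{2c}\Big(\|\bar y^k-y^k\|+\frac\varepsilon k\Big)^2 .
\end{equation}
Once a stage is complete, the output $\hat y^k$ is a sample point. Let $\hat x^k$ be the primal point that produced this sample.

\begin{corollary}
If $\sum_s\delta_s<\infty$, then $\max_{1\le i\le m}F_i(\hat x^k)\le\mathcal O(1/k)$ and $F_0(\hat x^k)-g^*\le\mathcal O(1/k)$.
\end{corollary}

\begin{proof}
By \eqref{alm}, rule \eqref{almrule} implies (R). Let the output sample come from iteration $j$. By the proof of Theorem \ref{upper}, $k/j$ is bounded. That theorem and \eqref{call} show that $y^j$ is bounded and $\|\bar y^j-y^j\|=\mathcal O(1/k)$. The first assertion follows from $cF_i(x^j)\le\bar y_i^j-y_i^j$. For the second, \eqref{alm} gives $\inf_{\mathcal X}L(\cdot,y^j)\le g^*$. Hence
\[
F_0(x^j)-g^*\le L(x^j,y^j)-\inf_{\mathcal X}L(\cdot,y^j)+\frac{\|y^j\|^2-\|\bar y^j\|^2}{2c}=\mathcal O(1/k).\qedhere
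\]
\end{proof}

\section{Conclusion}\label{s6}

The accelerated rate of the proximal point method does not require Rockafellar's relative tolerances to be summable over the iterations. Under (R), summability over the dyadic scales is enough, and no deterministic method can dispense with it. In terms of work, the corresponding condition is the integrability of $\ln\cC$. We have not determined the best constant in the exponent of \eqref{rate}, nor whether randomization can help. It also remains to find a variant with moderate constants, and to decide under which tolerances the rate can be guaranteed at every evaluation point.

\begin{thebibliography}{99}\small
\bibitem{AKW} A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071, 2024.
\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.
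\bibitem{Dia} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, \emph{COLT}, 2020.
\bibitem{Gil} M. B. Giles, Multilevel Monte Carlo path simulation, \emph{Oper. Res.} 56 (2008), 607--617.
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.
\bibitem{JY} R. Jiang and T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, \emph{Math. Program.} 190 (2021), 57--87.
\bibitem{Lee} J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484, 2026.
\bibitem{LTZ} L. Liang, K.-C. Toh and J.-J. Zhu, An inexact Halpern iteration with application to distributionally robust optimization, arXiv:2402.06033, 2024.
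\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021), 405--418.
\bibitem{Lub} C. Lubich, Discretized fractional calculus, \emph{SIAM J. Math. Anal.} 17 (1986), 704--719.
\bibitem{Min} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{ICML}, 2022.
\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RocA} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.
\bibitem{RocB} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.
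\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.
\bibitem{VG} G. Van Dessel and F. Glineur, Optimal inexactness schedules for tunable oracle based methods, arXiv:2309.07787, 2023.
\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742, 2026.
\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\bibitem{ZBLG} G. Zhang, X. Bao, L. Lessard and R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359, 2020.
\bibitem{ZZZ} L. Zhang, F. Zhuang and N. Zhang, Halpern acceleration of the inexact proximal point method of Rockafellar, arXiv:2511.10372, 2025.
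\end{thebibliography}

\end{document}
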